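# Decomposition Methods with Nonlinear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for support vector machines change only $q$ of the $n$ variables at a time. The method of Chang, Hsu, and Lin chooses them by minimizing the linearized objective over all feasible moves with at most $q$ nonzero components. For convex quadratic programs it reaches accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. We ask what happens when the variables are coupled by $m<q$ nonlinear convex constraints. If these are separable, nothing is lost, and we find the exact worst-case ratio between the best unrestricted move and the best sparse move for all $n$, $q$, and $m$. For general smooth convex constraints the method still converges, but its worst-case complexity is $\Theta(1/\epsilon^3)$. The lower bound holds for every $q\ge2$, with a convex quadratic objective and a single convex quadratic constraint. The exponent cannot be improved even for fixed smooth problems. A regularized selection restores $O(1/\epsilon)$.

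## 1 Introduction

Training a support vector machine (SVM) amounts to solving

$$\min\ \tfrac12x^TQx-e^Tx,\qquad a^Tx=0,\quad 0\le x_i\le C,\quad i=1,\dots,n,\tag{1.1}$$

where $Q$ is positive semidefinite, $e=(1,\dots,1)^T$, and $a_i=\pm1$. Since $Q$ is large and dense, decomposition methods optimize over a small working set of variables in each iteration.

Chang et al. [1999] stated their method for a general problem $\min\{f(x):x\in\Omega\}$. Modifying the rule of Joachims [1998], they take as working set the support of a solution of

$$S(x)\equiv\max\{-\nabla f(x)^Td\ :\ x+d\in\Omega,\ |\{i:d_i\ne0\}|\le q\}.\tag{1.2}$$

Their convergence proof compares this value with

$$G(x)\equiv\max\{-\nabla f(x)^Td\ :\ x+d\in\Omega\},\tag{1.3}$$

which vanishes exactly at stationary points. They show that $G\le n^2S$ for the feasible set of (1.1), and that $G\le\lceil n/q\rceil S$ for a box.

Hush and Scovel [2003] turned such an inequality into an $O(1/\epsilon)$ iteration bound. For $m$ linear equalities and $q=m+1$, List and Simon [2007] obtained the constant $n$, and their argument gives $n/(q-m)$ for larger $q$. Tseng and Yun [2009] obtained $n-q+1$ for a related rule with a quadratic term.

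All of these results concern linear constraints. Yet (1.2) makes sense on any compact convex set, and convex quadratic constraints appear, for example, when the kernel is learned [Lanckriet *et al.*, 2004]. Block methods for nonseparable constraints have been analyzed under error bound assumptions [Yuan *et al.*, 2024], but we know of no analysis of (1.2) on curved sets. We therefore ask how $S$ and $G$ are related on such sets, and how fast the method is.

For $m$ separable convex constraints, we show that the best constant in $G\le KS$ is

$$K=K(n,q,m)\equiv\min_{b=1,\dots,q-m}\ \frac1b\left\lceil\frac{bn-m}{q-m}\right\rceil.\tag{1.4}$$

This improves the earlier constants even for linear constraints. The upper bound rests on a count due to Bogdanov and Chelnokov [2013].

Without separability, $S$ can be as small as $G^2$. The decrease of $f$ can in turn be as small as $S^2$. The first loss comes from short moves and the second from long ones, so one might expect that they cannot compound. Our main result is that they do.

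Section 2 describes the algorithm and proves (1.4). Section 3 proves the $O(1/\epsilon^3)$ bound, and Section 4 shows that it is sharp. Section 5 treats the regularized selection, and Section 6 concludes.

## 2 The Algorithm and Its Working Sets

Let $X\subset R^n$ be a closed bounded box and

$$\Omega\equiv\{x\in X: g_j(x)\le0\ \ (1\le j\le m_1),\quad g_j(x)=0\ \ (m_1<j\le m)\}.\tag{2.1}$$

The functions $g_j$ are continuous and convex, and they are affine for $j>m_1$. We assume that $0\le m<q\le n$ and that $\Omega$ has diameter $D>0$. Given $\mu_1,\mu_2\in(0,1)$ and $\gamma_1,\gamma_2>0$, the algorithm of Chang et al. [1999] is as follows.

**Step 1:** Choose $x_1\in\Omega$ and set $k=1$.

**Step 2:** Solve (1.2) at $x_k$, and stop if $S(x_k)=0$. Otherwise let $B_k$ be the support of a solution. Let $\Omega_k$ consist of the points of $\Omega$ that agree with $x_k$ outside $B_k$.

**Step 3:** Let $x_k(\alpha)$ be the projection of $x_k-\alpha\nabla f(x_k)$ onto $\Omega_k$, and put $A_k(\alpha)\equiv\nabla f(x_k)^T(x_k-x_k(\alpha))$. Find $\alpha_k>0$ with

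$$f(x_k(\alpha_k))\le f(x_k)-\mu_1A_k(\alpha_k),\tag{2.2}$$

such that either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\bar\alpha_k$ for some $\bar\alpha_k>0$ with

$$f(x_k(\bar\alpha_k))>f(x_k)-\mu_2A_k(\bar\alpha_k).\tag{2.3}$$

**Step 4:** Choose $x_{k+1}\in\Omega_k$ with $f(x_{k+1})\le f(x_k(\alpha_k))$. Increase $k$ and return to Step 2.

We call the algorithm *exact* if $x_{k+1}$ minimizes $f$ on $\Omega_k$. A function is *separable convex* if it is a sum of convex functions of single variables.

Bogdanov and Chelnokov [2013] proved that among $n$ nonnegative vectors in $R^{m+1}$, some $m+\lceil(bn-m)/t\rceil$ carry at least the fraction $b/t\le1$ of the total in every coordinate. They also showed that this is sharp when $m$ and $b/t$ are fixed and $n$ is large. The next lemma uses the same count. We give a proof because we need arbitrary signs and exact equalities.

**Lemma 2.1** *Let $x,\,x+d\in X$. Let $\phi_0,\dots,\phi_m$ be separable convex functions on $X-x$ that vanish at $0$. There is a vector $d'$ with at most $q$ nonzero components such that $x+d'\in X$ and*

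$$\phi_j(d')\le\phi_j(d)/K,\qquad j=0,\dots,m,$$

*with equality for every linear $\phi_j$.*

**Proof.** Let $b$ attain the minimum in (1.4), and let $t=\lceil(bn-m)/(q-m)\rceil$. Then $K=t/b\ge1$. Write $\phi_j(d)=\sum_i\phi_{ji}(d_i)$ with $\phi_{ji}(0)=0$, and put $w_i=(\phi_{ji}(d_i))_{j=0}^m$.

Consider the $n\times t$ matrices $\Lambda$ with entries in $[0,1]$, all row sums equal to $b$, and

$$\sum_i\Lambda_{il}w_i=\frac bt\sum_iw_i,\qquad l=1,\dots,t-1.\tag{2.4}$$

The row sums imply (2.4) for $l=t$ as well. These matrices form a polytope, which contains the constant matrix $b/t$. Take a vertex, and suppose that it has $N$ fractional entries, lying in $N'$ rows. Then

$$N\le N'+(m+1)(t-1),$$

since otherwise the fractional entries could be perturbed in two opposite directions.

A row without fractional entries has $b$ nonzero entries. Any other row contains at most $b-1$ ones. The number of nonzero entries is therefore at most

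$$bn+N-N'\le t(q-m)+m+(m+1)(t-1)=t(q+1)-1.$$

Hence some column $\lambda$ has at most $q$ nonzero entries. Put $d'_i=\lambda_id_i$. Convexity gives $\phi_{ji}(d'_i)\le\lambda_i\phi_{ji}(d_i)$, with equality in the linear case, and (2.4) completes the proof. □

The Euclidean algorithm produces a matching example for every choice of the parameters.

**Theorem 2.2** *If all $g_j$ are separable, then $G(x)\le K(n,q,m)\,S(x)$ for every differentiable $f$ and every $x\in\Omega$. For all $0\le m<q\le n$, equality holds with $G(x)>0$ in an example with $m$ linear equalities.*

**Proof.** Let $d$ solve (1.3). Apply Lemma 2.1 to $\phi_0(d)=\nabla f(x)^Td$ and $\phi_j(d)=g_j(x+d)-g_j(x)$. We obtain $-\nabla f(x)^Td'=G(x)/K$ and

$$g_j(x+d')\le(1-1/K)\,g_j(x)+g_j(x+d)/K,$$

with equality for affine $g_j$. Thus $d'$ is feasible for (1.2), which proves the inequality.

For the example, we maintain a representation

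$$(n,\,q-m)=\xi U+\zeta V.$$

Here $U,V$ are nonnegative integer vectors with positive first components and $U_1V_2-U_2V_1=1$. The integers $\xi\ge0$ and $\zeta\ge1$ satisfy $\xi+\zeta>m$. Start from $U=(1,0)$, $V=(1,1)$, $\zeta=q-m$, and $\xi=n-\zeta$. While $\xi>m$, do the following:

- If $\xi\ge\zeta$, replace $(\xi,V)$ by $(\xi-\zeta,\,U+V)$.
- If $\xi<\zeta$, replace $(\zeta,U)$ by $(\zeta-\xi,\,U+V)$.

Each step replaces $\xi+\zeta$ by the smaller number $\max\{\xi,\zeta\}$, which still exceeds $m$. All other properties are preserved, so the process ends with $\xi\le m$.

Write $V=(t,b)$ at that point. Then $1\le b\le q-m$ and $bn-t(q-m)=\xi\le m$, so $K\le t/b$. Distribute the $\xi$ copies of $U$ and the $\zeta$ copies of $V$ among $m+1$ nonempty groups, with sums $(n_j,q_j)$, $j=0,\dots,m$. Since $U$ has smaller slope than $V$,

$$\sum_jn_j=n,\qquad\sum_jq_j=q-m,\qquad q_j/n_j\le b/t\le1/K.$$

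Divide the variables into groups of sizes $n_j$. Let $\Omega$ consist of the points of $[0,1]^n$ whose group averages are all equal, and let $-f$ be this common average. Then $G(0)=1$. As $\sum_j(q_j+1)=q+1$, a point with at most $q$ nonzero components has at most $q_j$ of them in some group $j$. Hence $S(0)\le1/K$. □

For $m=1$, the constant is attained by (1.1) itself. Give the two groups opposite labels, put $x_i=C/n_j$ in group $j$, and take $Q=\operatorname{diag}(2/x_i)$. Then $\nabla f(x)=e$ and $G(x)=2C$, while the same count gives $S(x)\le2C/K$. By (1.4), the exact replacement for $n^2$ is thus

$$K(n,q,1)=\begin{cases}n/(q-1)&\text{if }\gcd(n,q-1)>1,\\ (n-1/b)/(q-1)&\text{otherwise,}\end{cases}$$

where $b$ is the least positive integer with $bn\equiv1\pmod{q-1}$.

For large $m$ the improvement can be substantial. If $n=h^2$, $m=n-2h$, and $q=n-h$, the earlier constants $n/(q-m)$ and $n-q+1$ are both at least $\sqrt n$, whereas $K\le2$.

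## 3 The Rate of Convergence

From now on $\nabla f$ is Lipschitz continuous on $\Omega$ with constant $L>0$, and $W>0$ is an upper bound for $|\nabla f(x)^T(x'-x)|$ over $x,x'\in\Omega$. The first lemma is a quantitative form of the projected gradient argument of Calamai and Moré [1987] and Chang et al. [1999].

**Lemma 3.1** *Put $\underline\alpha=\min\{\gamma_1,\,2\gamma_2(1-\mu_2)/L\}$ and $c_1=\mu_1\min\{1/(2W),\,\underline\alpha/(4D^2)\}$. Then*

$$f(x_k)-f(x_{k+1})\ge c_1S(x_k)^2.$$

**Proof.** For $x'\in\Omega_k$, the projection satisfies

$$\alpha\nabla f(x_k)^T(x_k(\alpha)-x')\le(x_k(\alpha)-x_k)^T(x'-x_k(\alpha)).\tag{3.1}$$

Taking $x'=x_k$ gives $\|x_k(\alpha)-x_k\|^2\le\alpha A_k(\alpha)$. If (2.3) holds, the Lipschitz condition therefore implies

$$(1-\mu_2)A_k(\bar\alpha_k)<\tfrac12L\bar\alpha_kA_k(\bar\alpha_k).$$

So $\alpha_k\ge\underline\alpha$ in both cases of Step 3.

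Now take $x'=x_k+d$ in (3.1), where $d$ is the solution found in Step 2. With $A=A_k(\alpha_k)$ we obtain $S(x_k)\le A+D\sqrt{A/\underline\alpha}$. One of the two terms is at least $S(x_k)/2$. The claim follows from $S(x_k)\le W$, (2.2), and Step 4. □

For constraints that are not separable, we use the following standard conditions.

**Assumption 3.2** *For $j\le m_1$, the gradient $\nabla g_j$ is Lipschitz continuous on $X$ with constant $H>0$. There are $x^\circ\in\Omega$ and $\delta>0$ with $g_j(x^\circ)\le-\delta$ for all $j\le m_1$.*

We replace each constraint by a quadratic upper bound, as in the moving balls method of Auslender et al. [2010]. These bounds are separable, so Lemma 2.1 applies to them. Put $\kappa=\min\{1,\,2\delta/(HD^2)\}$.

**Lemma 3.3** *Let Assumption 3.2 hold, and let $x\in\Omega$, $\beta\ge0$, and $0\le\tau\le\kappa G(x)/(4W)$. Some feasible point $d'$ of (1.2) satisfies*

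$$\nabla f(x)^Td'+\frac\beta2\|d'\|^2\le-\frac{\tau G(x)-\beta\tau^2D^2}{2K}.\tag{3.2}$$

*In particular,*

$$S(x)\ge c_2G(x)^2,\qquad c_2\equiv\frac{\kappa}{8WK}.\tag{3.3}$$

**Proof.** Let $d^*$ solve (1.3), and put

$$\lambda=\frac{G(x)}{4W}\le\frac14,\qquad\bar x=(1-\lambda)(x+d^*)+\lambda x^\circ,\qquad d=\tau(\bar x-x).$$

Then $\nabla f(x)^T(\bar x-x)\le-(1-\lambda)G(x)+\lambda W\le-G(x)/2$.

For $j\le m_1$, define $\phi_j(d)=\nabla g_j(x)^Td+\frac H2\|d\|^2$. Convexity and $\tau\le\kappa\lambda$ give

$$g_j(x)+\phi_j(d)\le g_j(x+d)+\tfrac12H\tau^2D^2\le-\tau\lambda\delta+\tfrac12H\tau^2D^2\le0.$$

For $j>m_1$, let $\phi_j$ be the linear part of $g_j$, so that $\phi_j(d)=0$. Finally, let $\phi_0(d)=\nabla f(x)^Td+\frac\beta2\|d\|^2$.

Lemma 2.1 gives a vector $d'$ that satisfies (3.2) and preserves the bounds and the equalities. For $j\le m_1$,

$$g_j(x+d')\le g_j(x)+\phi_j(d')\le(1-1/K)\,g_j(x)\le0.$$

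So $d'$ is feasible. Taking $\beta=0$ and the largest allowed $\tau$ gives (3.3). □

**Theorem 3.4** *Let $f$ be convex, with minimum $f^*$ on $\Omega$.*

*(a) If all $g_j$ are separable, then $f(x_{k+1})-f^*\le K^2/(c_1k)$.*

*(b) Under Assumption 3.2, $f(x_{k+1})-f^*\le(3c_1c_2^2k)^{-1/3}$.*

*In both cases, the algorithm can stop only at an optimal solution.*

**Proof.** Put $h_k=f(x_k)-f^*$. Convexity gives $h_k\le G(x_k)$, so the last statement follows from Theorem 2.2 and (3.3). We may assume $h_{k+1}>0$.

In case (a), Lemma 3.1 and Theorem 2.2 give $h_k-h_{k+1}\ge c_1h_k^2/K^2$. Hence $h_{k+1}^{-1}-h_k^{-1}\ge c_1/K^2$.

In case (b), Lemma 3.1 and (3.3) give $h_k-h_{k+1}\ge c_1c_2^2h_k^4$. Hence

$$h_{k+1}^{-3}-h_k^{-3}\ge3(h_k-h_{k+1})/h_k^4\ge3c_1c_2^2.$$

Summing over $k$ proves both bounds. □

If $f$ is linear and the algorithm is exact, the decrease equals $S(x_k)$, and (3.3) gives the rate $O(1/k)$. A slower example therefore needs both a nonlinear objective and a nonseparable constraint.

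## 4 The Lower Bound

Throughout this section the algorithm is exact, and ties in Step 2 may be broken in any way. Fix $q\ge2$, and put

$$\eta=\frac1{200q^2},\qquad M=\Big(\frac{12}\eta\Big)^2,\qquad r_0=\frac\eta{144}.$$

Let $n=3q+1$, and write $x=(p,y,y')$ with $p\in R^{q+1}$ and $y,y'\in R^q$. Define linear coordinates $(s,u,z,v)$ for $p$ by

$$p_1=s+u,\qquad p_2=s-u,\qquad p_3=s+z,\qquad p_i=s+t_iu+v_i\quad(4\le i\le q+1),$$

where $t_i=(i-3)/(2q)$. The vector $v$ is absent when $q=2$. Working sets always refer to the original variables $p,y,y'$.

The feasible set is

$$\Omega=\{x\in[-200,200]^n:\ u^2+M\|v\|^2\le z\}.\tag{4.1}$$

It has $m=1$ and satisfies Assumption 3.2. Our objectives have the form

$$f=z+\varphi(s)+\frac1q\sum_{j=1}^q\Big[\psi(s,u,y_j)+(y_j-y_j')^2\Big],\tag{4.2}$$

with $\varphi$ and $\psi$ convex.

The idea is as follows. Suppose that $f$ has a small slope $r$ in the direction $s$. No working set contains all of $p$, so progress in $s$ takes about $1/r$ zigzags of $u$. Each zigzag tilts a narrow valley in $(y,y')$. Because these variables are far from their bounds, (1.2) prefers them, and about $1/r^2$ iterations are spent in the valley before the next zigzag.

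To make this precise, use the coordinates $(s,u,z,v,y,y')$ and put

$$r=\frac{\partial f}{\partial s},\qquad\theta=2u+\frac{\partial f}{\partial u},\qquad\sigma=\sum_j\frac{\partial f}{\partial y_j},\qquad\sigma'=\sum_j\frac{\partial f}{\partial y'_j}.$$

**Definition 4.1** *A point is regular if*

*(a) $v=0$, $z=u^2$, and $|s|\le1$;*

*(b) all $y_j$ have a common value in $[-1,1]$, and so do all $y'_j$;*

*(c) $0<r\le r_0$, $|u|\le2r$, and $|\theta|\le5r$;*

*(d) one of $|\sigma|$ and $|\sigma'|$ is at least twice the other.*

At such points we also write $y$ and $y'$ for the common values.

**Lemma 4.2** *At a regular point the algorithm does not stop, and the working set is one of the following:*

- *all variables $y_j$ (a $y$-step);*
- *all variables $y'_j$ (a $y'$-step);*
- *all variables $p_i$ except the one equal to $s+tu$, where $t\in\{1,-1\}$ (a $p$-step).*

*In the last case,*

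$$|\theta-tr|\ge r,\qquad|\sigma|\le r^2/20,\qquad|\sigma'|\le r^2/20.\tag{4.3}$$

**Proof.** The set $\Omega$ is the product of a set of vectors $p$ and a box, so the two parts of a move can be examined separately.

Consider a feasible change $\Delta p$, and put $E=\Delta z-2u\Delta u$. The constraint in (4.1) becomes $E\ge(\Delta u)^2+M\|\Delta v\|^2$. The contribution of $\Delta p$ to (1.2) is

$$\Gamma=-r\Delta s-\theta\Delta u-E.$$

We have $\Delta p_i=\Delta s+t_i\Delta u+e_i$ for every $i$, where

$$t_1=1,\quad t_2=-1,\quad t_3=2u,\qquad e_1=e_2=0,\quad e_3=E,\quad e_i=\Delta v_i\ \ (i\ge4).$$

The numbers $t_i$ differ pairwise by at least $1/(4q)$, and $|t_i|\le1/2$ for $i\ge3$.

In (1.2), some $\Delta p_i$ is zero. For this index,

$$\Gamma=(rt_i-\theta)\Delta u+re_i-E.\tag{4.4}$$

To bound $\Gamma$ from above, we may assume $\Gamma\ge0$. Then $E\le6r\sqrt E+r\max\{E,\sqrt E\}$, so $\sqrt E\le12r$. By the choice of $M$ and $r_0$, it follows that $|e_j|\le\eta r$ for all $j$.

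If $i$ is $1$ or $2$, the maximum of (4.4) is $(\theta-t_ir)^2/4$. It is attained only at

$$\Delta u=(t_ir-\theta)/2,\qquad\Delta v=0,\qquad E=(\Delta u)^2,$$

and this move respects the box. The larger of the two maxima is

$$\Gamma^*=(|\theta|+r)^2/4\in[r^2/4,\ 9r^2].$$

For an index $i\in\{1,2\}$ attaining it, $|\theta-t_ir|\ge r$ and $r/2\le|\Delta u|\le3r$. Hence all $q$ other components of $\Delta p$ are nonzero. If instead $i\ge3$, then

$$\Gamma\le(|\theta|+r/2)^2/4+\eta r^2<\Gamma^*.$$

Now suppose that two components $\Delta p_i$ and $\Delta p_j$ vanish. Then $(t_i-t_j)\Delta u=e_j-e_i$, so $|\Delta u|\le8q\eta r$. By (4.4),

$$\Gamma\le49q\eta r^2<\Gamma^*/q.\tag{4.5}$$

The largest contribution of a single $y_j$ is $Y/q$, where $199|\sigma|\le Y\le201|\sigma|$. Define $Y'$ in the same way for $y'_j$. By Definition 4.1(d), $Y\ne Y'$ unless both are zero. By (4.5), a move that changes between $1$ and $q-1$ components of $p$ has value less than

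$$\frac1q\Gamma^*+\frac{q-1}q\max\{Y,Y'\}\le\max\{\Gamma^*,Y,Y'\}.$$

Such a move is not optimal, so only the stated working sets remain. Finally, a $p$-step requires $Y,Y'\le\Gamma^*\le9r^2$, which gives (4.3). □

The subproblems are now easy to describe. A $y'$-step sets $y'=y$. A $y$-step minimizes the strictly convex function $\psi(s,u,y)+(y-y')^2$ over $y$. A $p$-step keeps $s+tu$ fixed and ends with $v=0$ and $z=u^2$. Along this curve $f$ is a strictly convex function of $u$, with derivative $\theta-tr$. These descriptions ignore the box, which is legitimate because all minimizers found below lie inside it.

After a $y$-step we have $\sigma=0$, and after a $y'$-step we have $\sigma'=0$. Thus Definition 4.1(d) needs checking only at the start and after $p$-steps.

We can now prove the main result.

**Theorem 4.3** *Let $q\ge2$ and $0<\epsilon\le r_0$. On the set (4.1), consider the convex quadratic*

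$$f=z+\epsilon s+\frac1q\sum_{j=1}^q\Big[(u-\epsilon y_j)^2+(y_j-y'_j)^2\Big].$$

*Started at $x_1=0$, the exact algorithm satisfies*

$$f(x_k)-f^*>\epsilon\qquad\text{for all }k\le\frac1{32\epsilon^3}.$$

The set $\Omega$ does not depend on $\epsilon$, and $L$ and $W$ are bounded independently of $\epsilon$. With Theorem 3.4(b), the worst-case complexity is therefore $\Theta(1/\epsilon^3)$.

**Proof.** Put $\nu=u/\epsilon$. Then

$$r=\epsilon,\qquad\theta=\epsilon(4\nu-2y),\qquad\sigma'=2(y'-y),\qquad\sigma+\sigma'=2\epsilon^2(y-\nu).$$

The three kinds of steps are

$$y\leftarrow\frac{y'+\epsilon^2\nu}{1+\epsilon^2},\qquad y'\leftarrow y,\qquad\nu\leftarrow\frac y2+\frac t4.$$

Each of them preserves the inequalities

$$|\nu|,\ |y|,\ |y'|\le\tfrac12,\qquad|y-y'|\le\epsilon^2.\tag{4.6}$$

These imply Definition 4.1(c). They also show that an iteration changes $y$ by at most $2\epsilon^2$, and that a $p$-step changes $s$ by at most $\epsilon$.

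Consider a $p$-step from a regular point. By (4.3), it starts with $|y-\nu|\le1/20$, and it changes $\nu$ by $|\theta-t\epsilon|/(4\epsilon)\ge1/4$. Hence it changes $\sigma$ by at least $\epsilon^2/2$ and leaves $\sigma'$ unchanged. So Definition 4.1(d) holds afterwards.

Put $N=\lfloor1/\epsilon\rfloor$. By induction, every iterate preceded by at most $N$ $p$-steps is regular. At such an iterate $|s|\le1$, so $f\ge-\epsilon$. The feasible point with all $p_i=-3$ and $y=y'=0$ has value $-3\epsilon$. The error therefore exceeds $\epsilon$ until $N+1$ $p$-steps have been made.

Between any two consecutive ones among these $p$-steps, $y$ moves by at least $\frac14-\frac2{20}>\frac18$. This takes at least $1/(16\epsilon^2)$ iterations. The first $N+1$ $p$-steps thus require more than $N/(16\epsilon^2)\ge1/(32\epsilon^3)$ iterations. □

In Theorem 4.3 the objective depends on the accuracy. The next result shows that fixing the objective does not improve the exponent.

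**Theorem 4.4** *For every $q\ge2$ and $\rho>1/3$, there are a convex function $f$ with Lipschitz gradient on the set (4.1), a starting point, and a constant $c>0$ such that the exact algorithm satisfies $f(x_k)-f^*\ge ck^{-\rho}$ for all $k$.*

**Proof.** Choose an even integer $\ell\ge2$ with $(\ell+1)/(3\ell-3)\le\rho$. In (4.2) take

$$\varphi(s)=\frac{|s|^{\ell+1}}{\ell+1},\qquad\psi(s,u,y)=\big(\max\{0,\ y^\ell+2s^\ell-u\}\big)^2+(s-y)^{2\ell}.$$

Both functions are convex, with Lipschitz gradients on bounded sets, and $f^*=f(0)=0$. Below, $c$ and the constants in $O(\cdot)$ are positive and depend only on $\ell$ and $q$, except in the final count.

For $s>0$, write $u=s^\ell\nu$ and $y=s\omega$. If $\nu\in I\equiv[1/2,\,15/8]$, then $\psi=s^{2\ell}\Psi(\omega,\nu)$, where

$$\Psi(\omega,\nu)=(\omega^\ell+2-\nu)^2+(1-\omega)^{2\ell}.$$

On $[0,1]\times I$ we have $\Psi_{\omega\omega}>0$ and $\Psi_\omega(0,\nu)<0<\Psi_\omega(1,\nu)$. Also $\Psi_{\omega\nu}<0$ for $\omega>0$. Hence $\Psi(\cdot,\nu)$ has a unique minimizer $\omega^*(\nu)\in(0,1)$, and $\omega^*$ has a continuous positive derivative on $I$. Let $C_0$ be the maximum of $|\Psi_\omega|$ on $[0,1]\times I$.

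Start with a small $s=s_1>0$, and with $\nu=1$, $v=0$, $z=u^2$, and $y=y'=0$. Here $\sigma'=0$. Since

$$\varphi(s)\le f(x_k)\le f(x_1)=\varphi(s_1)+O(s_1^{2\ell}),$$

every iterate has $|s|\le2s_1$. We claim that, for small enough $s_1$, every iterate is regular and satisfies

$$s>0,\qquad\nu\in I,\qquad y,y'\in[0,s],\qquad|y-y'|\le C_0s^{2\ell-1}.\tag{4.7}$$

Under (4.7) we have

$$r=s^\ell(1+O(s)),\qquad\theta=s^\ell(4\nu-2\omega^\ell-4),$$

$$\sigma'=2(y'-y),\qquad\sigma+\sigma'=s^{2\ell-1}\Psi_\omega(\omega,\nu).$$

In particular $|\theta|\le4s^\ell$, and Definition 4.1(c) holds.

A $y'$-step clearly preserves (4.7). A $y$-step puts $y$ between $y'$ and $s\omega^*(\nu)$, at a point where $2|y-y'|=s^{2\ell-1}|\Psi_\omega|$. So it also preserves (4.7).

At the start of a $p$-step, (4.3) gives $|y-y'|=O(s^{2\ell})$ and $\Psi_\omega=O(s)$. Therefore

$$y/s=\omega^*(\nu)+O(s),\qquad y'/s=\omega^*(\nu)+O(s).\tag{4.8}$$

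Moving along the curve of the $p$-step to $u=s^\ell\tilde\nu$, with $\tilde\nu\in I$, changes $s$ by $O(s^\ell)$. The derivative of $f$ along the curve at that point is

$$s^\ell\big(4\tilde\nu-2\omega^\ell-4-t+O(s)\big).$$

This derivative changes sign within $I$. Since $s$ changes only by a factor $1+O(s)$, the new value of $\nu$ is

$$\nu^+=1+\omega^\ell/2+t/4+O(s)\in I.$$

The inequality $|\theta-tr|\ge r$ gives $|\nu^+-\nu|\ge1/4-O(s)$, and hence

$$|\omega^*(\nu^+)-\omega^*(\nu)|\ge c.\tag{4.9}$$

As $\omega^*(I)$ is a compact subset of $(0,1)$, (4.8) and the bound $|y-y'|=O(s^{2\ell})$ show that (4.7) still holds. By (4.8) and (4.9), after the step $|\sigma+\sigma'|\ge cs^{2\ell-1}$, while $\sigma'=O(s^{2\ell})$. So Definition 4.1(d) holds, and the claim follows by induction.

It remains to count iterations. Between two consecutive $p$-steps $s$ is constant, and by (4.8) and (4.9), $y'$ moves by at least $cs$. By (4.7), this takes at least $cs^{2-2\ell}/C_0$ iterations. The second of these $p$-steps changes $s$ by $O(s^\ell)$, so it increases $s^{3-3\ell}$ by at most $O(s^{2-2\ell})$.

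Summing, we find that $s^{3-3\ell}=O(k)$ at $x_k$, with a constant that may depend on $s_1$. Thus $f(x_k)\ge\varphi(s)\ge ck^{-(\ell+1)/(3\ell-3)}\ge ck^{-\rho}$. □

## 5 A Regularized Selection of the Working Set

In Section 4, (1.2) is attracted by long moves that the curvature of $f$ makes nearly worthless. The remedy is to include a quadratic term, as Tseng and Yun [2009] do for linear constraints. Let $d_k$ solve

$$\min\Big\{\nabla f(x_k)^Td+\frac L2\|d\|^2\ :\ x_k+d\in\Omega,\ |\{i:d_i\ne0\}|\le q\Big\}.\tag{5.1}$$

Use the support of $d_k$ as the working set, and choose $x_{k+1}\in\Omega_k$ with $f(x_{k+1})\le f(x_k+d_k)$.

**Theorem 5.1** *Let $f$ be convex and let Assumption 3.2 hold. With $\tau_0=\min\{\kappa/(4W),\,1/(2LD^2)\}$, this method satisfies*

$$f(x_{k+1})-f^*\le\frac{4K}{\tau_0k}.$$

**Proof.** Apply Lemma 3.3 with $\beta=L$ and $\tau=\tau_0G(x_k)$. It shows that the value of (5.1) is at most $-\tau_0G(x_k)^2/(4K)$. By the Lipschitz condition, this value is an upper bound for $f(x_k+d_k)-f(x_k)$. Hence $h_k-h_{k+1}\ge\tau_0h_k^2/(4K)$, and we conclude as in Theorem 3.4(a). □

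## 6 Conclusion

We have determined how the decomposition method of Chang, Hsu, and Lin behaves under nonlinear convex constraints. Separable constraints have the same worst-case ratio $G/S$ as linear ones, namely (1.4). A single nonseparable quadratic constraint can raise the complexity from $O(1/\epsilon)$ to $\Theta(1/\epsilon^3)$, whatever fixed size of working set is used. The linear rule (1.2) and the regularized rule (5.1), which both give $O(1/\epsilon)$ under linear constraints, are therefore far apart on curved sets.

Our bounds count iterations and assume that the selection problem is solved exactly. The cost of selecting working sets under nonlinear constraints remains to be studied.
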